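\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\bt}{\bar t}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The critical dimension of random geometric graphs\\ with independent bounded coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hard random geometric graphs in the hypercube, a standard null model for unstructured data, do not approach Erd\H{o}s--R\'enyi graphs as the dimension grows. We determine the dimension at which they nevertheless lose their geometry. Take $N$ points with $d\ge N^{\varepsilon}$ i.i.d.\ bounded coordinates, and link those that are close in $p$-norm. Assume that two distances with a common endpoint are correlated, as they are in the hypercube, and that the edge density $\rho_2$ lies between $N^{-2}$ and $1/2$. We compare this graph with a \emph{shuffled} one, in which the coordinates are matched at random, independently for each pair of points. Let $d_*=N^3\rho_3\log^3(1/\rho_2)$, where $\rho_3$ is the triangle density. We prove that the total variation distance between the two graphs tends to zero if $d\gg d_*$ and, for $0<p\le2$, tends to one if $d\ll d_*$. In the Euclidean hypercube at constant average degree, $d_*$ is of order $N^{2/3}\log^{8/3}N$, whereas on the sphere geometry is lost in polylogarithmic dimension. In the Euclidean hypercube with $\rho_2\ge N^{-a}$, $a<3/4$, the same $d_*$ is also the threshold for convergence of the whole graph to the Gaussian limit of Erba, Ariosto, Gherardi and Rotondo.
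\end{abstract}

\section{Introduction}

A hard random geometric graph (RGG) is obtained by drawing $N$ random points in a $d$-dimensional space and linking the pairs whose distance is below a cutoff \cite{penrose}. A basic question, raised in \cite{dglu,bder}, is how large $d$ can be before no statistical test can tell that the graph comes from a geometry.

On the sphere, losing the geometry means becoming an Erd\H{o}s--R\'enyi graph with the same edge density $\rho_2$. For dense graphs this happens at $d\asymp N^3$ \cite{bder}, and at constant average degree it happens in polylogarithmic dimension \cite{lmsy}. After the progress in \cite{du1,hms}, the threshold $(N\rho_2\log(1/\rho_2))^3$ was recently established for all polynomially growing average degrees \cite{du2}. On the torus with a $p$-norm, the bounds of \cite{baguley} place the transition between $N^3\rho_2^3$ and $N^3\rho_2^2$, up to logarithms. In these spaces all points look alike.

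Data with independent coordinates, the simplest example being the hypercube $[0,1]^d$, behave differently. Their clustering coefficient stays away from the Erd\H{o}s--R\'enyi value \cite{dall}. Erba, Ariosto, Gherardi and Rotondo \cite{erba} explained this with a central limit theorem for the distances between a \emph{fixed} number of points. The limit is a correlated Gaussian ensemble, and they proposed hard RGGs as a non-trivial null model for data; see also \cite{friedrich,baker}. That analysis does not say when the graph as a whole is close to its limit. Nor does it say in which dimension the geometry is lost, a question for which the Erd\H{o}s--R\'enyi graph is no longer the right comparison. The closest results with growing $N$ that we know of concern inner products of points with independent coordinates, and need $d\gg N^3$ \cite{bg}.

Here we compare the RGG with a \emph{shuffled ensemble}. Before the distance between two points is measured, the coordinates of one of them are permuted at random, with a new permutation for each pair. This is an analogue of the random shifts that Mari and Kurchan use to turn hard spheres into a mean-field model \cite{mk}. Shuffling preserves how central each point is, and removes the constraints that a common embedding imposes around cycles.

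Our results hold for bounded i.i.d.\ coordinates for which adjacent distances are correlated, for $d\ge N^\varepsilon$, and for $N^{-2}\le\rho_2\le1/2$. Writing $\rho_3$ for the triangle density, they are as follows:
\begin{itemize}
\item[(i)] for every $p>0$, the RGG is indistinguishable from the shuffled ensemble when $d\gg d_*=N^3\rho_3\log^3(1/\rho_2)$;
\item[(ii)] for $0<p\le 2$, and for any other $p$ at which an explicit constant $\kappa$ is non-zero, a test that sees only the graph distinguishes the two when $d\ll d_*$. In the Euclidean hypercube at constant average degree the transition is thus at $d\asymp N^{2/3}\log^{8/3}N$;
\item[(iii)] the same two statements hold for the Gaussian ensemble of \cite{erba} whenever triangles outnumber edges by a power of $N$.
\end{itemize}

The main work is in (i). The proofs in \cite{du1,du2} study the posterior law of the points given the graph and use rotational symmetry, which is absent here. We use instead a replacement argument in the spirit of Lindeberg \cite{lindeberg}, adding one coordinate at a time to the shuffled block. Each step affects only pairs close to the cutoff, and is invisible unless these pairs form cycles. Such ``fragile'' pairs were used in \cite{bb} to bound Fourier coefficients of spherical RGGs. The test in (ii) is the signed triangle count of \cite{bder}, corrected for degrees in the spirit of \cite{jkl}. Its mean is computed by an Edgeworth expansion, as was done on the torus in \cite{baguley}.

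Section~\ref{sec:def} defines the ensembles and states the theorems. Section~\ref{sec:clt} gives two limit theorems, proved in Appendix~\ref{app}, and evaluates $d_*$. Section~\ref{sec:upper} treats $d\gg d_*$ and Section~\ref{sec:lower} treats $d\ll d_*$.

\section{\emph{Geometric}, \emph{shuffled} and \emph{Gaussian} ensembles}
\label{sec:def}

Fix $p>0$ and a probability distribution $\tau$ on $\mathbb R$ with bounded support. The nodes $\vec x_1,\dots,\vec x_N\in\mathbb R^d$ have i.i.d.\ coordinates $x_i^k$ of law $\tau$. For independent $x,y,z$ of law $\tau$ we set, as in \cite{erba},
\[
\mu=\E|x-y|^p,\qquad \alpha=\mathrm{Var}\,|x-y|^p,\qquad \beta=\mathrm{Cov}(|x-y|^p,|x-z|^p).
\]
We assume that $\beta>0$. This means that $\E_y|x-y|^p$ is not constant on the support of $\tau$, and it holds in the hypercube for every $p$. Put $b=\beta/\alpha$ and $\sigma^2=1-2b$, and decompose
\[
\frac{\mu-|x-y|^p}{\sqrt\alpha}=f(x)+f(y)+K(x,y),\qquad f(x)=\frac{\mu-\E_y|x-y|^p}{\sqrt\alpha}.
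\]
Then $\E f=0$, $\E f^2=b$, $\E_yK(x,y)=0$ and $\E K^2=\sigma^2$. We have $\sigma>0$, because $K$ is continuous and $K(x,x)+K(y,y)-2K(x,y)>0$ for $x\ne y$. Define also
\[
\kappa=\E[K(x,y)K(y,z)K(z,x)].
\]
This is the trace of the cube of the integral operator $K$. For $p\le2$ the kernel $|x-y|^p$ is conditionally negative definite \cite{schoenberg}, so $K$ is positive semidefinite and $\kappa>0$.

With $\delta=d^{-1/2}$, let
\[
Z_i=\delta\sum_{k=1}^d f(x_i^k),\qquad W_{ij}=\delta\sum_{k=1}^dK(x_i^k,x_j^k),\qquad S_{ij}=Z_i+Z_j+W_{ij}.
\]
We call $Z_i$ the \emph{centrality} of node $i$. For a cutoff $r$, the condition $\|\vec x_i-\vec x_j\|_p\le r$ reads $S_{ij}\ge t$, where $t=(d\mu-r^p)/\sqrt{\alpha d}$. We consider three laws on graphs with $N$ labelled nodes.
\begin{itemize}
\item \textbf{The geometric ensemble $P$.} Nodes $i$ and $j$ are linked if $S_{ij}\ge t$.
\item \textbf{The shuffled ensemble $Q$.} The same rule is used, with $W_{ij}$ replaced by $\delta\sum_kK(x_i^k,x_j^{\pi_{ij}(k)})$. The $\pi_{ij}$, $i<j$, are independent uniform permutations of $\{1,\dots,d\}$.
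\item \textbf{The Gaussian ensemble $P_\infty$.} The same rule is used, with independent $Z_i\sim\mathcal N(0,b)$ and $W_{ij}\sim\mathcal N(0,\sigma^2)$. This is the infinite-dimensional limit found in \cite{erba}.
\end{itemize}
Let $\varphi$ and $\bPhi$ be the standard normal density and upper tail. Given the centralities, the links of $P_\infty$ are independent, with probabilities
\[
w(Z_i,Z_j)=\bPhi\Big(\frac{t-Z_i-Z_j}{\sigma}\Big).
\]
Given the points, the links of $Q$ are independent too. We will see that their probabilities are $w(Z_i,Z_j)$ up to a relative error $d^{-1/2+o(1)}$. To this accuracy, a node of $Q$ is described by a single number.

Let $\rho_2$ and $\rho_3$ be the probabilities under $P$ of a given edge and of a given triangle. Throughout, $N\to\infty$, and $d$ and $r$ depend on $N$ in such a way that, for a fixed $\varepsilon>0$,
\begin{equation}\label{eq:range}
d\ge N^\varepsilon,\qquad N^{-2}\le\rho_2\le\tfrac12 .
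\end{equation}
The critical dimension is
\[
d_*=N^3\rho_3\log^3(1/\rho_2).
\]

\begin{theorem}[Loss of geometry]\label{thm:main}
Let $\tau$ have bounded support, let $\beta>0$, and assume \eqref{eq:range}.
\begin{enumerate}
\item $\TV(P,Q)\le C\sqrt{d_*/d}+o(1)$, where $C$ depends only on $\tau$, $p$ and $\varepsilon$.
\item If $\kappa\neq0$, in particular if $p\le2$, and $d/d_*\to0$, then $\TV(P,Q)\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Range of validity of the Gaussian limit]\label{thm:gauss}
Let $\tau$ have bounded support, let $\beta>0$, and assume \eqref{eq:range}.
\begin{enumerate}
\item If $d/d_*\to\infty$ and $d\ge(N^2\rho_2)^{1+\gamma}$ for a fixed $\gamma>0$, then $\TV(P,P_\infty)\to0$. The second condition can be dropped if $\rho_2\ge N^{-a}$ for a fixed $a<(1+2b)/(2-2b)$.
\item If $\kappa\ne0$ and $d/d_*\to0$, then $\TV(P,P_\infty)\to1$.
\end{enumerate}
\end{theorem}

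Proposition~\ref{prop:dens} below shows that
\begin{equation}\label{eq:dstar}
d_*\asymp N^3\,\rho_2^{\,3/(1+2b)}\,\big[\log(1/\rho_2)\big]^{3(1+b)/(1+2b)} .
\end{equation}
In the hypercube this gives the following orders of magnitude.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$p$ & $\alpha$ & $\beta$ & $b$ & $d_*$ & $d_*$ at $\rho_2\asymp1/N$\\ \hline
\rule{0pt}{2.8ex}$2$ & $7/180$ & $1/180$ & $1/7$ & $N^3\rho_2^{7/3}\log^{8/3}(1/\rho_2)$ & $N^{2/3}\log^{8/3}N$\\
\rule{0pt}{2.8ex}$1$ & $1/18$ & $1/180$ & $1/10$ & $N^3\rho_2^{5/2}\log^{11/4}(1/\rho_2)$ & $N^{1/2}\log^{11/4}N$
\end{tabular}
\end{center}

\noindent\textbf{Note on notation:} $c$ and $C$ are positive constants that do not depend on $N$, $d$ or $r$, and $L=\log d$. A quantity is \emph{negligible} if it is $O(d^{-C})$ for every $C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Since $N\le d^{1/\varepsilon}$, this notion survives union bounds over tuples of nodes of bounded size.

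We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\gamma>0$ we have $|X|\le d^\gamma Y$ w.o.p. For deterministic quantities this means $|X|\le d^{o(1)}Y$. If $|X|\le d^C$ and $Y\ge d^{-C}$ is deterministic, then $X\prec Y$ is equivalent to $\E|X|^k\prec Y^k$ for all fixed $k$. In particular it passes to conditional expectations.

Finally, put $\bt=1+|t|$. By \eqref{eq:range}, the central limit theorem and Hoeffding's inequality, we have $-o(1)\le t\le C\sqrt{\log N}$. Hence $e^{C\bt}\prec1$.

\section{Two central limit theorems for small distances}
\label{sec:clt}

Links are rare events, so we need Gaussian approximations with a small \emph{relative} error. The first one is a standard Edgeworth expansion. A small smoothing makes it valid without any regularity assumption on $\tau$.

\begin{proposition}\label{prop:clt}
Fix $m$. Let $\xi^1,\dots,\xi^d\in\mathbb R^m$ be independent and centred, with $\E e^{|\xi^k|}\le C$, and suppose that $X=\delta\sum_k\xi^k$ has covariance $\Sigma\ge cI$. Let $\tilde X=X+L^2\delta\,G$, where $G$ is an independent standard Gaussian vector. Then w.o.p.\ $|\tilde X-X|\le L^3\delta$ and $|\tilde X|\le L$. For $|s|\le L$ the density of $\tilde X$ is
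\[
\varphi_\Sigma(s)\big[1+\delta\,\mathcal P(s)+O(L^C\delta^2)\big].
\]
Here $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$, and $\mathcal P(s)$ is the sum of $\frac1{6d}\sum_k\E\langle\Sigma^{-1}s,\xi^k\rangle^3$ and a linear form with bounded coefficients.
\end{proposition}

We mostly use the following immediate consequence. Suppose that $\Sigma-\Sigma^\circ\prec\delta$, and let $X^\circ\sim\mathcal N(0,\Sigma^\circ)$. For a function $|\Psi|\le C$, let $\Psi^\sharp(s)$ be the supremum of $|\Psi(s')-\Psi(s)|$ over $|s'-s|\le L^3\delta$. Then, up to a negligible term,
\begin{equation}\label{eq:compare}
|\E\Psi(X)-\E\Psi(X^\circ)|\le2\,\E\Psi^\sharp(X^\circ)+O_\prec(\delta)\,\E|\Psi(X^\circ)| .
\end{equation}
The variables $Z_i$ and $W_{ij}$ are pairwise uncorrelated, so \eqref{eq:compare} compares any bounded number of them with their counterparts in $P_\infty$.

The second approximation concerns shuffled distances. We write $\Prob_\pi$ for the probability over the permutation alone.

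\begin{proposition}\label{prop:perm}
Fix $c_0,C_0>0$ and let $d^{c_0}\le\ell\le d$. Let $\vec x,\vec y\in\mathbb R^\ell$ have i.i.d.\ coordinates of law $\tau$, let $\pi$ be a uniform permutation, and put
\[
Y=\frac1{\sigma\sqrt\ell}\sum_{k=1}^\ell K(x^k,y^{\pi(k)}).
\]
There is a negligible $\epsilon_d$ such that, w.o.p.\ over $\vec x,\vec y$ and uniformly in $\ell$,
\begin{align}
\Prob_\pi(\pm Y\ge a)&=\bPhi(a)\big[1+O_\prec(\ell^{-1/2})\big]&&\text{uniformly for }|a|\le2L,\label{eq:tail}\\
\Prob_\pi\big(|Y-a|\le C_0\ell^{-1/2}\big)&\le C\ell^{-1/2}\varphi(a)+\epsilon_d&&\text{for all }a\in\mathbb R.\label{eq:window}
\end{align}
\end{proposition}

With $\ell=d$, Equation~\eqref{eq:tail} is the statement about the link probabilities of $Q$ made in Section~\ref{sec:def}. We now evaluate $d_*$ in terms of
\[
\Lambda=N\exp\Big(-\frac{t^2}{2(1+2b)}\Big).
\]

\begin{proposition}\label{prop:dens}
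The densities $\rho_2$ and $\rho_3$ are asymptotically equal to their values under $P_\infty$. Moreover $N^3\rho_3\asymp(\Lambda/\bt)^3$ and $d_*\asymp(\Lambda\bt)^3$, and \eqref{eq:dstar} holds.
\end{proposition}

\begin{proof}
Under $P_\infty$ the edge density is $\bPhi(t)\asymp e^{-t^2/2}/\bt$. The vector $(S_{12},S_{13},S_{23})$ has a covariance $\Sigma_3$ with diagonal entries $1$ and other entries $b$. The vector $(1,1,1)$ is an eigenvector with eigenvalue $1+2b$. Hence
\begin{equation}\label{eq:tri}
\varphi_{\Sigma_3}\big((t,t,t)+s\big)\asymp\Big(\frac\Lambda N\Big)^3\exp\Big(-\frac{t\,(s_1+s_2+s_3)}{1+2b}-\frac12s^T\Sigma_3^{-1}s\Big).
\end{equation}
Integrating over $s\in\mathbb R_+^3$, the Gaussian triangle density is of order $(\Lambda/N\bt)^3$. Moving $t$ by $O(L^3\delta)$ changes both Gaussian densities by a factor $1+o(1)$, so \eqref{eq:compare} transfers them to $P$. The remaining claims follow from $\log(1/\rho_2)\asymp\bt^{\,2}$ and $e^{-t^2/2}\asymp\rho_2\bt$.
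\end{proof}

\section{Shuffling is invisible above the critical dimension}
\label{sec:upper}

We first bound the effect of one hidden label per node on a graph whose links are otherwise independent. We then count the subgraphs that enter this bound, and finally apply it once for each coordinate.

Let $\cC$ be the family of non-empty sets $H$ of edges on $\{1,\dots,N\}$ in which no node has degree exactly one. Let $\cC_m$ consist of its members with $|H|\le m$ edges. Let $\mathcal B_m$ consist of the paths with $m$ edges together with $\cC_{2m+1}\setminus\cC_m$. For numbers $\lambda_e$ indexed by edges we write $\lambda_H=\prod_{e\in H}\lambda_e$.

\begin{proposition}\label{prop:hidden}
For each pair $e=ij$, let $q_e(u,v)\in[0,1]$ be an $\ell\times\ell$ array all of whose rows and columns have the same mean $q_e$. Let $\lambda_e$ be the difference between its largest and smallest entries, and put $I_e=\lambda_e^2/(q_e(1-q_e))$, with $I_e=0$ if $\lambda_e=0$.

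Draw independent uniform labels $U_i\in\{1,\dots,\ell\}$, and then link each pair independently with probability $q_e(U_i,U_j)$. Let $M$ be the law of this graph, and let $M_0=\bigotimes_e\Ber(q_e)$. For every $m\ge3$,
\begin{equation}\label{eq:hidden}
\|M-M_0\|_1\le\Big(\sum_{H\in\cC_m}I_H\Big)^{1/2}+C_m\Big(\sum_{H\in\mathcal B_m}\lambda_H\Big)^{1/2}\Big(1+\sum_{H\in\cC_{2m}}\lambda_H\Big)^{1/2}.
\end{equation}
The bound also holds with the first term replaced by $2^m\sum_{H\in\cC_m}\lambda_H$.
\end{proposition}

\begin{proof}
Expanding the product over pairs gives $M-M_0=\sum_{H\neq\emptyset}M_H$, where
\[
M_H=c_H\bigotimes_{e\in H}\big(\Ber(1)-\Ber(0)\big)\otimes\bigotimes_{e\notin H}\Ber(q_e),\qquad c_H=\E\prod_{e=ij\in H}\big(q_e(U_i,U_j)-q_e\big).
\]
If $H$ has a node of degree one, averaging over its label gives $c_H=0$. Otherwise $|c_H|\le\lambda_H$. If $A_e$ denotes the indicator of the link $e$, the density of $M_H$ with respect to $M_0$ is $c_H\prod_{e\in H}(A_e-q_e)/(q_e(1-q_e))$. These densities are orthogonal in $L^2(M_0)$, with squared norms at most $I_H$. Also $\|M_H\|_1\le2^{|H|}\lambda_H$. This bounds $\|\sum_{|H|\le m}M_H\|_1$ by either version of the first term.

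For the remaining terms, declare each pair \emph{active} independently with probability $\lambda_e$, and let $F$ be the set of active pairs. With $q_e^-=\min q_e(u,v)$, define
\[
q_e^F(u,v)=\frac{q_e(u,v)-q_e^-}{\lambda_e}\quad\text{if }e\in F,\qquad q^F_e(u,v)=\frac{q_e^-}{1-\lambda_e}\quad\text{if }e\notin F.
\]
These arrays again satisfy the hypotheses. They are independent, and they average to $q_e(u,v)$. So the corresponding measures satisfy $\E_FM_H^F=M_H$, and $M_H^F=0$ unless $H\in\cC$ and $H\subset F$.

Let $X_m$ be the number of members of $\cC_m$ contained in $F$. Then
\[
\Big\|\sum_{|H|>m}M^F_H\Big\|_1=\Big\|M^F-M_0^F-\sum_{1\le|H|\le m}M_H^F\Big\|_1\le2+2^mX_m ,
\]
and the left side vanishes unless $F$ contains some $H\in\cC$ with $|H|>m$.

We claim that such an $H$ contains a member of $\mathcal B_m$. Suppose that it has no path with $m$ edges. Extend any given edge to a maximal path in $H$. Each endpoint has a second edge in $H$, and this edge ends on the path. So every edge of $H$ lies in a member of $\cC_{m+1}$ contained in $H$. Take unions of these until the number of edges first exceeds $m$. The result belongs to $\cC_{2m+1}\setminus\cC_m$, as claimed.

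The probability that $F$ contains a member of $\mathcal B_m$ is at most $\sum_{\mathcal B_m}\lambda_H$. Moreover $X_m^2\le3^{2m}X_{2m}$, because the union of two members of $\cC_m$ lies in $\cC_{2m}$. Since $\E X_{2m}=\sum_{\cC_{2m}}\lambda_H$, the Cauchy--Schwarz inequality gives the second term of \eqref{eq:hidden}.
\end{proof}

We next count subgraphs made of pairs close to the cutoff. For $1\le\ell\le d$ and $e=ij$, put
\[
V_e=Z_i+Z_j+\delta\sum_{k>\ell}K(x_i^k,x_j^k),\qquad
\chi_e=\Prob\Big(\big|V_e+\sigma\sqrt{\ell/d}\;G_e-t\big|\le\xi\ \Big|\ \vec x_1,\dots,\vec x_N\Big),
\]
where the $G_e$ are independent standard Gaussians and $\xi$ is a width to be chosen. To exclude exceptionally central nodes, let
\[
\cG=\{\max_iZ_i\le z_0\},\qquad z_0=\sqrt{2b\log N}+1 .
\]
By \eqref{eq:compare} and a union bound, $\Prob(\cG)\to1$.

\begin{proposition}\label{prop:count}
Let $L^3\delta\le\xi\le1/\bt$. Fix a graph with $m$ edges, and let $H$ run over its copies on $\{1,\dots,N\}$. Uniformly in $\ell$ and $\xi$, the quantity $\E[\one_\cG\sum_H\chi_H]$ is
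\begin{enumerate}
\item at most $C(\Lambda\xi)^3$ for a triangle;
\item $O_\prec((\Lambda\xi)^m)$ if all degrees are at least two;
\item $O_\prec(N(\Lambda\xi)^m)$ for a path.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the vector formed by the $Z_i$ for the nodes of $H$, and by $V_e+\sigma\sqrt{\ell/d}\,G_e-Z_i-Z_j$ for its edges. It is of the form treated in Proposition~\ref{prop:clt}: for $k\le\ell$, the edge entries of the $k$-th summand are independent $\mathcal N(0,\sigma^2)$ variables. Its covariance is that of $(Z_i,W_e)$ under $P_\infty$. By \eqref{eq:compare}, up to a negligible term, $\E[\one_\cG\chi_H]$ is at most $C$ times the Gaussian probability that
\[
|S_e-t|\le4\xi\ \text{ for all edges of }H,\qquad Z_i\le z_0+1\ \text{ for all nodes of }H.
\]
Negligible terms can be absorbed because $\Lambda\xi\ge d^{-C}$. The first claim now follows from \eqref{eq:tri}.

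For the others put $\theta=|t|/(1+2b)$. We have $\varphi(s/\sigma)\le e^{-\theta s+\theta^2\sigma^2/2}$ for all $s$. So, given the centralities, the edge conditions are independent and each has probability
\[
\prec\ \xi\,e^{-\theta|t|+\theta^2\sigma^2/2}\,e^{\theta(Z_i+Z_j)} .
\]
Counting the $N$ choices of its label, a node of degree $k\ge2$ then contributes
\[
N\,\E\big[e^{k\theta Z};\,Z\le z_0+1\big]\prec Ne^{2b\theta^2}e^{(k-2)\theta\sqrt{2b\log N}}\le\big(Ne^{2b\theta^2}\big)^{k/2},
\]
since $2\theta\sqrt{2b\log N}\le\log N+2b\theta^2$. A node of degree one contributes at most $N^{1/2}(Ne^{2b\theta^2})^{1/2}$. The degrees add up to $2m$. Apart from a factor $N^{1/2}$ per leaf, each edge therefore contributes
\[
\xi N\exp\big(-\theta|t|+\tfrac12\theta^2(\sigma^2+4b)\big)=\xi\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We may assume that $d\ge d_*$, so that $\Lambda\bt\le Cd^{1/3}$.

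\medskip\noindent\textbf{1) One step.}
Let $P_\ell$ be the ensemble in which only the first $\ell$ coordinates are shuffled, by independent uniform permutations $\pi_e$ of $\{1,\dots,\ell\}$. Then $P_1=P$ and $P_d=Q$. Fix $\ell\ge2$ and condition on the points. In $P_\ell$ the pair $e=ij$ is linked when $Y_e\ge a_e$, where
\[
Y_e=\frac1{\sigma\sqrt\ell}\sum_{k\le\ell}K(x_i^k,x_j^{\pi_e(k)}),\qquad a_e=\frac{t-V_e}{\sigma\sqrt{\ell/d}} .
\]
Apply Proposition~\ref{prop:hidden} to
\[
q_e(u,v)=\Prob_\pi\big(Y_e\ge a_e\mid\pi_e(u)=v\big).
\]
All rows and columns have mean $q_e=\Prob_\pi(Y_e\ge a_e)$, so $M_0$ is the conditional law of $P_\ell$.

To identify $M$, exchange the coordinates $U_i$ and $\ell$ of each point $\vec x_i$. The new points have the same joint law as the old ones, and the same centralities. In terms of the new points, the conditioned permutations fix $\ell$ and are independent and uniform on the first $\ell-1$ coordinates. So $\E[\one_\cG M]$ is the law of $P_{\ell-1}$ restricted to $\cG$. Telescoping,
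\[
\|P-Q\|_1\le2\,\Prob(\cG^c)+\sum_{\ell=2}^d\Delta_\ell,\qquad\Delta_\ell=\E\big[\one_\cG\|M-M_0\|_1\big].
\]
We fix an integer $m\ge15(4+1/\varepsilon)$, so that $Nd^{-m/15}\le d^{-4}$.

\medskip\noindent\textbf{2) The steps $\ell\le d^{1/10}$.}
Here $\lambda_e=0$ unless $|V_e-t|\le\|K\|_\infty d^{-2/5}$. So $\lambda_e\le2\chi_e$ for $\xi=(\|K\|_\infty+1)d^{-2/5}$, and $\Lambda\xi\le Cd^{-1/15}$. By Proposition~\ref{prop:count} and the Cauchy--Schwarz inequality, the second term of \eqref{eq:hidden} contributes $O_\prec(d^{-2})$ to $\Delta_\ell$. The alternative version of the first term contributes $O_\prec(d^{-1/5})$, since members of $\cC$ have at least three edges. These steps add up to $O_\prec(d^{-1/10})$.

\medskip\noindent\textbf{3) The steps $\ell>d^{1/10}$.}
A permutation conditioned on $\pi(u)=v$ is obtained from a uniform one by at most one transposition. This changes $Y_e$ by at most $C_0\ell^{-1/2}$, with $C_0=4\|K\|_\infty/\sigma$. Hence $\lambda_e\le\Prob_\pi(|Y_e-a_e|\le C_0\ell^{-1/2})$. We claim that w.o.p., up to negligible terms,
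\begin{equation}\label{eq:lamI}
\lambda_e\le\frac{C\varphi(a_e)}{\sqrt\ell},\qquad I_e\le\frac{C(1+|a_e|)\varphi(a_e)}\ell .
\end{equation}
The first bound is \eqref{eq:window}. For the second, note that $q_e(u,v)\le\ell q_e$ and $1-q_e(u,v)\le\ell(1-q_e)$. Thus $I_e\le2\ell\lambda_e$ always, and $I_e$ is negligible if $\lambda_e\le2\epsilon_d$ or $|a_e|>L$. In the remaining case the first bound holds with no additive term, and \eqref{eq:tail} gives $q_e(1-q_e)\ge c\varphi(a_e)/(1+|a_e|)$. This proves \eqref{eq:lamI}. Since $\lambda_e\le1$ and $I_e\le2d$, the exceptional events and additive terms contribute negligibly to $\Delta_\ell$.

Now take $\xi=\sigma\sqrt{\ell/d}\,/\,\bt$. Then
\[
\chi_e=\int_{-1/\bt}^{1/\bt}\varphi(a_e+s)\,ds\ge c\,\varphi(a_e)\int_{-1/\bt}^{1/\bt}\cosh(a_es)\,ds\ge\frac{c\,\varphi(a_e)}{\bt}\Big(1+\frac{|a_e|}{\bt}\Big).
\]
So the two bounds in \eqref{eq:lamI} are at most $C\bt\chi_e/\sqrt\ell$ and $C\bt^{\,2}\chi_e/\ell$. Apply Proposition~\ref{prop:count}. In the sums of $\lambda_H$, each edge contributes $C\Lambda\delta\le Cd^{-1/6}$, so the second term of \eqref{eq:hidden} again gives $O_\prec(d^{-2})$. In the sum of $I_H$, each edge contributes $C\Lambda\bt/\sqrt{d\ell}\le Cd^{-1/6}$. Separating triangles from the graphs with at least four edges, we get
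\[
\Delta_\ell\le C\Big(\frac{\Lambda\bt}{\sqrt{d\ell}}\Big)^{3/2}+O_\prec\Big(\frac{(\Lambda\bt)^2}{d\ell}+\frac1{d^2}\Big).
\]
Since $\sum_{\ell\le d}\ell^{-3/4}\le4d^{1/4}$, these steps add up to at most $C\sqrt{(\Lambda\bt)^3/d}+O_\prec(d^{-1/3})$. Proposition~\ref{prop:dens} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, part 1]
It remains to compare $Q$ with $P_\infty$. By Proposition~\ref{prop:clt}, on $[-2z_0,2z_0]$ both tails of the smoothed centrality $\tilde Z_i$ agree with those of $\mathcal N(0,b)$ up to a factor $1+O_\prec(\delta)$. The quantile coupling therefore gives independent $Z_i^\circ\sim\mathcal N(0,b)$ with $Z_i-Z_i^\circ\prec\delta$ on the event $\{\max_i|Z_i^\circ|\le z_0\}$. This event has probability $1-o(1)$.

Given the points and the $Z_i^\circ$, both graphs have independent links, with probabilities $q_{ij}$ and $w_{ij}=w(Z_i^\circ,Z_j^\circ)$. On the same event, \eqref{eq:tail} gives $q_{ij}-w_{ij}\prec\delta\min(w_{ij},1-w_{ij})$. The conditional relative entropy is thus at most
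\[
\sum_{i<j}\frac{(q_{ij}-w_{ij})^2}{w_{ij}(1-w_{ij})}\prec\frac1d\sum_{i<j}w_{ij}.
\]
The last sum has mean $O(N^2\rho_2)=O(d^{1/(1+\gamma)})$. So the conditional relative entropy tends to zero in probability, and Pinsker's inequality gives $\TV(Q,P_\infty)\to0$.

Finally, \eqref{eq:dstar} gives $d_*/(N^2\rho_2)\ge cN\rho_2^{(2-2b)/(1+2b)}$. Under the stated condition on $a$, this is at least a positive power of $N$.
\end{proof}

\section{Triangles among central nodes reveal the geometry}
\label{sec:lower}

In this section $d/d_*\to0$, so that $\Lambda\bt\ge d^{1/3}$ for large $N$. Under $P_\infty$, condition on $S_{12}=S_{13}=S_{23}=t$. The three centralities are then Gaussian, with a covariance that does not depend on $t$ and with common mean
\[
z_*=\frac{2bt}{1+2b}.
\]
We therefore count triangles among the nodes whose centrality is close to $z_*$. Centralities are not observed, and we estimate them from degrees.

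Split the nodes into $n=\lfloor N/2\rfloor$ \emph{test} nodes and $n'=N-n$ \emph{auxiliary} nodes. Let $D_i$ be the number of auxiliary neighbours of the test node $i$. Define $\hat Z_i\in[-\infty,\infty]$ by
\[
D_i=n'\eta(\hat Z_i),\qquad\eta(z)=\bPhi\Big(\frac{t-z}{\sqrt{1-b}}\Big).
\]
Let $g(z)=\max(1-|z-z_*|,0)$, and let $A$ be the adjacency matrix. Our statistic is
\[
\Theta=\binom n3^{-1}\sum_{i<j<k\le n}\Theta_{ijk},\qquad\Theta_{ijk}=g(\hat Z_i)g(\hat Z_j)g(\hat Z_k)\,B_{ij}B_{jk}B_{ik},
\]
where $B_{ij}=A_{ij}-w(\hat Z_i,\hat Z_j)$. It is a function of the graph alone. Its natural scale is
\[
\Gamma=\delta\;\E\Big[\prod_{i\le3}g(Z_i^\circ)\prod_{i<j\le3}\frac1\sigma\varphi\Big(\frac{t-Z^\circ_i-Z^\circ_j}\sigma\Big)\Big],
\]
with independent $Z_i^\circ\sim\mathcal N(0,b)$. This expectation is $\varphi_{\Sigma_3}(t,t,t)$ times the mean of $\prod_ig(Z_i^\circ)$ under the conditioning above, and that mean is a positive constant. Hence
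\begin{equation}\label{eq:Gamma}
\Gamma\asymp\delta\,\bt^{\,3}\rho_3 .
\end{equation}
The second parts of Theorems~\ref{thm:main} and~\ref{thm:gauss} follow from the next result.

\begin{proposition}\label{prop:test}
If $d/d_*\to0$, then $\Theta/\Gamma$ converges in probability to $\kappa$ under $P$, and to $0$ under $Q$ and under $P_\infty$.
\end{proposition}

\begin{proof}
Let $J=[z_*-2,z_*+2]$, $v_*=e^{-z_*^2/2b}$ and $w_*=w(z_*,z_*)$. Within a bounded distance of $z_*$, the density of $\mathcal N(0,b)$ is $O_\prec(v_*)$, and we have $w\prec w_*$ and $|\nabla\log w|\le C\bt$. In particular $\Prob(Z_i\in J)\prec v_*$. Since $z_*^2/b+(t-2z_*)^2/\sigma^2=t^2/(1+2b)$,
\begin{equation}\label{eq:scales}
Nv_*w_*=\Lambda d^{o(1)}\ge d^{1/3-o(1)},\qquad\rho_3=(v_*w_*)^3d^{o(1)} .
\end{equation}
Under $P_\infty$, read $Z_i$ for $\vec x_i$ in what follows.

\medskip\noindent\textbf{1) The estimated centralities.}
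Given $\vec x_i$, the degree $D_i$ is binomial with parameters $n'$ and
\[
\eta_i=\Prob(Z_j+W_{ij}\ge t-Z_i\mid\vec x_i).
\]
The value of $\eta_i$ is the same under $P$ and $Q$. Given $\vec x_i$, the variable $Z_j+W_{ij}$ is a sum of independent centred terms. By Hoeffding's inequality its conditional variance is $1-b+O_\prec(\delta)$. So \eqref{eq:compare} shows that its conditional tail at $t-z$ is $\eta(z)(1+O_\prec(\delta))$, uniformly for $z\in J$. Under $P_\infty$ this holds with no error.

On $[z_*-3,z_*+3]$ we have $c\le(\log\eta)'\le C\bt$. Since $t-z_*=t/(1+2b)$ and $(1+2b)(1-b)=1+b\sigma^2>1$, we also have there
\[
n'\eta\ge cN\exp\Big(-\frac{t^2}{2(1+2b)^2(1-b)}-C\bt\Big)\ge c\Lambda e^{ct^2}\ge c\,d_*^{1/3}.
\]
Put $u=Ld^{-1/6}$. By Chernoff's bound, w.o.p.\ $|\hat Z_i-Z_i|\le u$ if $Z_i\in J$. By comparison with the endpoints of $J$, w.o.p.\ $g(\hat Z_i)=0$ if $Z_i\notin J$.

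For the analysis, redefine $\hat Z_i=Z_i$ whenever $Z_i\notin J$ or $|\hat Z_i-Z_i|>u$. This changes $\Theta$ with negligible probability. Now $e_i=\hat Z_i-Z_i$ always satisfies $|e_i|\le u$, and only nodes with $Z_i\in J$ contribute to $\Theta$. For these nodes $|e_i|\le C|D_i/(n'\eta_i)-1|+O_\prec(\delta)$. The moments of the binomial law then give
\begin{equation}\label{eq:third}
\E\big[|e_i|^3\mid\vec x_i\big]\le Cd_*^{-1/2}+O_\prec(\delta^3).
\end{equation}

From now on we condition on the auxiliary points, unless stated otherwise. The pairs $\omega_i=(\vec x_i,\hat Z_i)$ of the test nodes are then i.i.d., and $\vec x_i$ keeps its law. All bounds below are uniform in the auxiliary points. We treat $P$ in steps 2 to 4.

\medskip\noindent\textbf{2) Paths of length two.}
For $|s-t|\le1$, let $w_s$ be $w$ with $t$ replaced by $s$. Define the symmetric kernels
\[
\bar A^s_{ij}=\one\{S_{ij}\ge s\}-w_s(Z_i,Z_j),\qquad R_{ij}=w(Z_i,Z_j)-w(\hat Z_i,\hat Z_j),
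\]
and write $\bar A=\bar A^t$, so that $B=\bar A+R$. We set all these kernels to zero unless $Z_i,Z_j\in J$. Then
\begin{equation}\label{eq:R}
|R_{ij}|\le C\bt\,w(Z_i,Z_j)(|e_i|+|e_j|)\prec uw_*,\qquad\E\big[|\bar A^s_{12}|\ \big|\ \omega_1\big]\prec v_*w_* ,
\end{equation}
where the second bound comes from \eqref{eq:compare}. For kernels $a,a'$ and a function $|h|\le1$, put
\[
(a*_ha')_{12}=\E\big[a_{13}\,h(\omega_3)\,a'_{32}\mid\omega_1,\omega_2\big],
\]
and omit $h$ when $h=1$. We claim that
\begin{equation}\label{eq:paths}
\bar A^s*_h\bar A^{s'}\prec v_*w_*^2\,\delta,\qquad\bar A^s*_hR\prec v_*w_*^2\,u\sqrt\delta,\qquad R*_hR\prec v_*w_*^2\,u^2 .
\end{equation}
The last bound is immediate from \eqref{eq:R}.

Consider $\bar A^s*\bar A^s$. Given $\vec x_1,\vec x_2$, the vector $X=(Z_3,W_{13},W_{23})$ is a sum of independent centred terms. By Hoeffding's inequality its covariance is $\mathrm{diag}(b,\sigma^2,\sigma^2)+O_\prec(\delta)$. Write $\bar A^s_{13}\bar A^s_{32}=\Psi(X)$ and apply \eqref{eq:compare} with the diagonal covariance. We have $\E\Psi(X^\circ)=0$, because the two factors are independent and centred given the first component of $X^\circ$. Also $\E|\Psi(X^\circ)|\prec v_*w_*^2$. Finally $\E\Psi^\sharp(X^\circ)\prec\delta v_*w_*^2$. Indeed, an indicator can change only in a layer of width $O(L^3\delta)$ around its boundary, and $w_s$ changes by $O_\prec(\delta w_*)$. Thus $\bar A^s*\bar A^s\prec v_*w_*^2\delta$.

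The other cases follow by taking moments. Let $k$ be even, and let $y_1,\dots,y_k$ be independent copies of $\omega_3$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E(a*_ha')^k&=\E_y\Big[\prod_lh(y_l)\cdot\E_\omega\prod_la(\omega,y_l)\cdot\E_\omega\prod_la'(\omega,y_l)\Big]\\
&\le\big[\E(a*a)^k\big]^{1/2}\big[\E(a'*a')^k\big]^{1/2}.
\end{align*}
This proves \eqref{eq:paths}. The only property of $R$ that we used is its size $O_\prec(uw_*)$.

\medskip\noindent\textbf{3) The mean.}
Expand $B=\bar A+R$ on the three edges of $\E\Theta_{123}$. We bound a term by applying \eqref{eq:paths} to two of its edges and \eqref{eq:R} to the third. The terms with exactly one $R$ are $O_\prec(\rho_3u\delta)$. Those with exactly two are $O_\prec(\rho_3u^2\sqrt\delta)=O_\prec(\rho_3d^{-7/12})$. In the term with no $R$, replacing each $g(\hat Z_i)$ by $g(Z_i)$ costs $O_\prec(\rho_3u\delta)$. By \eqref{eq:Gamma}, all these errors are $o(\Gamma)$.

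For the term with three factors $R$ we average over the auxiliary points too. By \eqref{eq:compare}, $\E\prod_{i<j\le3}w(Z_i,Z_j)\le C\rho_3$. So \eqref{eq:R} and \eqref{eq:third} give
\begin{equation}\label{eq:RRR}
\E|R_{12}R_{13}R_{23}|\le C\bt^{\,3}\rho_3\big(d_*^{-1/2}+O_\prec(\delta^3)\big)=o(\Gamma).
\end{equation}
By Markov's inequality, this term is $o(\Gamma)$ in probability.

What remains is $\E\Psi(X)$, where now $X=(Z_1,Z_2,Z_3,W_{12},W_{13},W_{23})$ and
\[
\Psi(X)=\prod_ig(Z_i)\prod_{i<j}\big[\one\{Z_i+Z_j+W_{ij}\ge t\}-w(Z_i,Z_j)\big].
\]
We first check that $\E\Psi(\tilde X)-\E\Psi(X)\prec\rho_3\delta^2$. Fix the smoothing noise, of size at most $L^3\delta$. It changes each $g(Z_i)$ by $O_\prec(\delta)$. It turns each edge factor into some $\bar A^s$ with $s-t\prec\delta$, plus a symmetric kernel of size $O_\prec(\delta w_*)$. These extra kernels and the changes of $g$ are handled as above, with $\delta$ in place of $u$, and cost $O_\prec(\rho_3\delta^2)$. We then replace $\bar A^s$ by $\bar A$, one edge at a time. By \eqref{eq:compare}, $\E|\bar A^s_{12}-\bar A_{12}|\prec\delta v_*^2w_*$, and the other two edges are bounded by \eqref{eq:paths}. The cost is again $O_\prec(\rho_3\delta^2)$.

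Proposition~\ref{prop:clt} now gives
\[
\E\Psi(X)=\E\big[\Psi(X^\circ)\big(1+\delta\mathcal P(X^\circ)\big)\big]+O_\prec(\rho_3\delta^2).
\]
The six components of $X^\circ$ are independent, and $\Psi$ has mean zero in each $W_{ij}$ separately. So the only monomial of $1+\delta\mathcal P$ that contributes is $W_{12}W_{13}W_{23}$, whose coefficient is $\delta\kappa/\sigma^6$. For $W\sim\mathcal N(0,\sigma^2)$ we have $\E[W;W\ge a]=\sigma\varphi(a/\sigma)$, so this contribution equals $\kappa\Gamma$. Hence the conditional mean of $\Theta/\Gamma$ tends to $\kappa$ in probability.

\medskip\noindent\textbf{4) The variance.}
Disjoint triples are conditionally independent, so
\[
\mathrm{Var}\,\Theta\le C\big(N^{-3}\,\E\Theta_{123}^2+N^{-2}\,\E\Theta_{123}\Theta_{124}+N^{-1}\,\E\Theta_{123}\Theta_{145}\big).
\]
We compare each term with $\Gamma^2$, using \eqref{eq:Gamma} and \eqref{eq:scales}.
\begin{itemize}
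\item \textbf{Equal triples.} We have $B_{ij}^2\le A_{ij}+Cw(Z_i,Z_j)$. Expanding the product and using \eqref{eq:compare} gives $\E\Theta_{123}^2\le C\rho_3$. The ratio to $\Gamma^2$ is at most $Cd/(N^3\rho_3\bt^{\,6})\le Cd/d_*$.
\item \textbf{A common edge.} Since $\sqrt\delta\le u$, \eqref{eq:paths} gives $B*_hB\prec v_*w_*^2u^2$. Hence $\E\Theta_{123}\Theta_{124}\prec v_*^2w_*(v_*w_*^2u^2)^2$. The ratio is $O_\prec(du^4/(N^2v_*^2w_*))=O_\prec(d^{-1/3})$.
\item \textbf{A common node.} Expand $\E[\Theta_{123}\mid\omega_1]$ as in step 3. If a term contains $\bar A$, that edge touches node $2$ or node $3$. Integrate over that node first by \eqref{eq:paths}, and over the other by \eqref{eq:R}. Together with the term containing only $R$, this gives
\[
\E[\Theta_{123}\mid\omega_1]\prec v_*^2w_*^3(u\sqrt\delta+u^3)\prec v_*^2w_*^3\,d^{-5/12}.
\]
This quantity vanishes unless $Z_1\in J$. So $\E\Theta_{123}\Theta_{145}\prec v_*^5w_*^6d^{-5/6}$, and the ratio is $O_\prec(d^{1/6}/(Nv_*))=O_\prec(d^{-1/6})$.
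\end{itemize}
Chebyshev's inequality proves the claim under $P$.

\medskip\noindent\textbf{5) The other two ensembles.}
Under $Q$ and $P_\infty$, the links between test nodes are independent given the $\omega_i$. The conditional mean of $\bar A_{ij}$ is $O_\prec(\delta w_*)$ under $Q$, by \eqref{eq:tail}, and zero under $P_\infty$. The mean of $\Theta$ therefore consists of the term bounded in \eqref{eq:RRR} and an error $O_\prec(\rho_3\delta u^2)$. It is $o(\Gamma)$ in probability.

In the variance, an edge that occurs once may be replaced by its conditional mean, which is $O_\prec(uw_*)$. An edge that occurs twice has conditional second moment at most $Cw(Z_i,Z_j)$ w.o.p. So the three bounds of step 4 hold again, and $\Theta/\Gamma\to0$ in probability.
\end{proof}

\section{Discussion}

The deviation of hard RGGs from Erd\H{o}s--R\'enyi graphs has two sources. One is the spread of the centralities, which is the effect seen in \cite{dall,erba} and persists as $d\to\infty$. The other is the common embedding of the points. Under the assumptions of Theorem~\ref{thm:main}, with $\kappa\ne0$, the second can be detected for $d\ll d_*$ and not for $d\gg d_*$.

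The two are connected, because the centralities keep the embedding visible in sparse graphs. In the Euclidean hypercube at constant average degree, the test of Section~\ref{sec:lower} counts triangles among $N^{53/81+o(1)}$ central nodes. These have average degree $N^{2/9+o(1)}$ among themselves, and $d_*$ is the cube of that degree up to a factor $N^{o(1)}$. The sphere has no such nodes.

This bears on the choice of null models. For $N^\varepsilon\le d\ll d_*$ and $p\le2$, unstructured data already produce significantly more triangles than the Gaussian ensemble predicts from their degrees. Such an excess is therefore not evidence of structure. For $d\gg d_*$, any test calibrated on the shuffled ensemble has the same asymptotic level on the RGG.

Several cases are not covered: unbounded coordinates, dimensions $d=N^{o(1)}$, and soft activation functions. When $\kappa=0$, which requires $p>2$, we have proved only the indistinguishability statements. We also leave open whether the condition involving $N^2\rho_2$ in Theorem~\ref{thm:gauss} is necessary when edges outnumber triangles.

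\appendix

\section{Proofs of the limit theorems}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
The two w.o.p.\ statements follow from Gaussian tails and Bernstein's inequality. Let $\mathcal K(\zeta)=\frac1{6d}\sum_k\E(\zeta^T\xi^k)^3$. For complex $\zeta$ with $|\zeta|\le2c\sqrt d$ and $c$ small, Taylor's formula gives
\[
\E e^{\zeta^TX}=\exp\big(\tfrac12\zeta^T\Sigma\zeta+\delta\,\mathcal K(\zeta)+O(\delta^2|\zeta|^4)\big).
\]
By Fourier inversion for the exponentially tilted law, the density of $\tilde X$ at $s$ is
\[
(2\pi)^{-m}\int_{\mathbb R^m}\E e^{\zeta^TX}\;e^{L^4\delta^2\zeta^T\zeta/2-\zeta^Ts}\,dv,\qquad\zeta=\Sigma^{-1}s+\mathrm iv .
\]
Note that $\frac12\zeta^T\Sigma\zeta-\zeta^Ts=-\frac12s^T\Sigma^{-1}s-\frac12v^T\Sigma v$.

For $|v|>c\sqrt d$, bound $|\E e^{\zeta^TX}|$ by its value at $v=0$. The integrand is then at most $C\varphi_\Sigma(s)e^{-L^4\delta^2|v|^2/2}$ in modulus. For $L^2<|v|\le c\sqrt d$, the quadratic term dominates and the integrand is at most $C\varphi_\Sigma(s)e^{-c'|v|^2}$. Both regions contribute a negligible multiple of $\varphi_\Sigma(s)$. For $|v|\le L^2$, the integrand equals
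\[
e^{-s^T\Sigma^{-1}s/2-v^T\Sigma v/2}\big[1+\delta\,\mathcal K(\Sigma^{-1}s+\mathrm iv)+O(L^{12}\delta^2)\big].
\]
The Gaussian average over $v$ of $\mathcal K(\Sigma^{-1}s+\mathrm iv)$ is $\mathcal K(\Sigma^{-1}s)$ plus a linear form in $s$ with bounded coefficients.
\end{proof}

For Proposition~\ref{prop:perm} we use a theorem of Chen, Fang and Shao \cite[Section 4.1]{cfs}. Let $(a_{uv})$ be a square array with zero row and column sums and entries bounded by $a_0$ in absolute value. Let $\pi$ be uniform, and let $\varsigma^2$ be the variance of $\sum_ua_{u\pi(u)}$. Then
\begin{equation}\label{eq:cfs}
\Prob\Big(\sum_ua_{u\pi(u)}\ge\varsigma x\Big)=\bPhi(x)\Big[1+O\Big(\frac{(1+x^3)a_0}\varsigma\Big)\Big]\qquad\text{for }0\le x\le c\,(\varsigma/a_0)^{1/3},
\end{equation}
with absolute constants.

\begin{proof}[Proof of Proposition~\ref{prop:perm}]
Consider the array $K(x^u,y^v)$. By Hoeffding's inequality, its row and column sums are $O_\prec(\sqrt\ell)$. Given $\vec y$, the row sums are independent and centred. So the total sum is $O_\prec(\ell)$, by the Marcinkiewicz--Zygmund moment inequality. By the bounded differences inequality, the mean square of the entries is $\sigma^2+O_\prec(\ell^{-1/2})$.

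Let $a_{uv}$ be the doubly centred array. The variance of its permutation sum is $\sum a_{uv}^2/(\ell-1)$. Hence $\E_\pi Y\prec\ell^{-1/2}$ and $\mathrm{Var}_\pi Y=1+O_\prec(\ell^{-1/2})$. Applying \eqref{eq:cfs} to $\pm a_{uv}$ proves \eqref{eq:tail}.

A direct use of \eqref{eq:cfs} would lose a factor $1+a^2$ in \eqref{eq:window}. We remove it by working at two scales. Let $\hat Y$ be $Y$ standardized under $\Prob_\pi$. For $|a|\le L$, Equation~\eqref{eq:cfs} gives
\[
\Prob_\pi\big(|\hat Y-a|\le2C_0\ell^{-1/2}\big)\le\frac{C(1+a^2)\varphi(a)}{\sqrt\ell},\qquad\Prob_\pi\big(|\hat Y-a|\le1\big)\ge c(1+a^2)\varphi(a).
\]
For $|a|>L$ the first probability is negligible. Write $T=\sigma\sqrt\ell\,Y$ and recall that $\sigma<1$. It follows that w.o.p., for all real $s$ and up to a negligible term,
\begin{equation}\label{eq:self}
\Prob_\pi(|T-s|\le\sigma C_0)\le C\ell^{-1/2}\,\Prob_\pi(|T-s|\le\sqrt\ell).
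\end{equation}

Now let $\ell'=\lceil\sqrt\ell\rceil$ and condition on $\pi(k)$ for all $k>\ell'$. The remaining part of $T$ is a permutation sum over an $\ell'\times\ell'$ subarray. Since $\pi$ is independent of $\vec x,\vec y$, this subarray has the law considered above with $\ell'$ in place of $\ell$. Apply \eqref{eq:self} to it and average over the conditioning. By Markov's inequality, w.o.p.\ the fraction of conditionings for which \eqref{eq:self} fails is negligible. We obtain, again up to a negligible term,
\[
\Prob_\pi\big(|Y-a|\le C_0\ell^{-1/2}\big)\le\frac C{\sqrt{\ell'}}\;\Prob_\pi\Big(|Y-a|\le\frac1\sigma\sqrt{\ell'/\ell}\Big).
\]
The last window is much narrower than $1/L$, and wider than $\ell^{-1/2}$ by a power of $d$. By \eqref{eq:tail}, its probability is at most $C\varphi(a)\sqrt{\ell'/\ell}$ for $|a|\le L$, and negligible for $|a|>L$. This proves \eqref{eq:window}.
\end{proof}

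\end{document}
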